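# Circulant Preconditioning Can Make GMRES Exponentially Slow for Skew-Hermitian Type Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n$ be the identity plus a skew-Hermitian Toeplitz matrix with zero diagonal, and write $A_n=\frac12(C_n+S_n)$ with $C_n$ circulant and $S_n$ skew-circulant. Chan and Jin proved superlinear convergence of conjugate gradients for the normalized systems preconditioned by $C_n$ or $S_n$. We determine the cost of dropping the normalization. Suppose that $\|C_n-I\|_2,\|S_n-I\|_2\le\kappa$, so that unpreconditioned GMRES reaches a fixed tolerance in $O(\kappa)$ steps. With either preconditioner, the worst-case number of GMRES steps for tolerance $\varepsilon$ lies between $(\frac12-O(\kappa^{-1}))2^{\pi\kappa/2}\log(1/\varepsilon)$ and $(\frac12+O(\kappa^{-1}))2^{\pi\kappa/2}\log(19/\varepsilon)$. The lower bound comes from real banded matrices of sufficiently large bandwidth and order, and it persists when the two preconditioners are mixed. For the normalized systems, the worst case is of order $\kappa^2$. We also give a fixed stencil for the advection equation on an $n$-by-$n$ grid for which, at a Courant number of order $\log^3n$, preconditioning raises the worst-case GMRES count from $O(\log^3n)$ to $n^{1-o(1)}$.

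**Abbreviated Title.** Slow GMRES with Circulant Preconditioners

## §1 Introduction.

Consider a Toeplitz system $A_nx=b$ with
$$A_n=(a_{l-j})_{j,l=0}^{n-1},\qquad a_0=1,\qquad a_{-j}=-\bar a_j\quad(j\ge1).\tag{1}$$
Up to scaling, these are the skew-Hermitian type matrices with nonzero diagonal of Chan and Jin [3]. Let $C_n$ be the circulant with first row $(1,a_1+a_{1-n},\dots,a_{n-1}+a_{-1})$, and let $S_n=2A_n-C_n$, which is skew-circulant. Both $C_n-I$ and $S_n-I$ are skew-Hermitian. We denote by $\mathcal T(\kappa)$ the set of matrices (1), of all orders, such that
$$\|C_n-I\|\le\kappa,\qquad\|S_n-I\|\le\kappa .$$
In this class $A_n$, $C_n$ and $S_n$ are normal, with inverses of norm at most one and condition numbers at most $\sqrt{1+\kappa^2}$. Throughout, $\|\cdot\|$ is the $\ell_2$-norm and arithmetic is exact.

Circulant preconditioning is due to Strang [15] and was analyzed for positive definite systems by Chan and Strang [4]. For (1) with a generating function in the Wiener class, Chan and Jin [3] showed that the singular values of $C_n^{-1}A_n$ and $S_n^{-1}A_n$ cluster at one. Their convergence theorems concern the normalized systems, that is, the normal equations. Their two-dimensional experiments instead apply CGS directly to the preconditioned system, with good results. Later work includes Otto's analysis for hyperbolic equations [10] and the symmetrization of Pestana and Wathen [11], which gives guarantees for MINRES. Serra Capizzano and Tyrtyshnikov [14] showed that proper clustering fails in general for multilevel matrices. GMRES is also known to be slow on suitable general matrices, see Nachtigal, Reddy and Trefethen [9]. Upper bounds that allow the origin to lie in the numerical range are given by Crouzeix and Greenbaum [6] and Embree [8]. We are not aware of an earlier lower bound for the class (1) that is superpolynomial in $\kappa$.

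In §2 we find the region that the preconditioned spectra can fill, and show that it almost encloses the origin. In §3 we prove matching exponential bounds for GMRES on $\mathcal T(\kappa)$ and compare them with the normalized method. In §4 we evaluate the bounds and construct the hyperbolic example.

## §2 Spectrum of the Preconditioned System.

Put $X_n=C_n^{-1}S_n$. The splitting of $A_n$ gives
$$C_n^{-1}A_n=\tfrac12(I+X_n),\qquad S_n^{-1}A_n=\tfrac12(I+X_n^{-1}).\tag{2}$$
Let $\mathcal L_k$ be the set of Laurent polynomials
$$p(z)=\sum_{j=-k_2}^{k_1}p_jz^j,\qquad k_1,k_2\ge0,\quad k_1+k_2\le k,\quad p(-1)=1 .$$
Suppose that a method combines $k$ search directions. Suppose also that each direction is obtained by applying $C_n^{-1}$ or $S_n^{-1}$ to a combination of $b-A_nx_0$ and the images under $A_n$ of earlier directions. By (2), its preconditioned residual is $p(X_n)r_0$ for some $p\in\mathcal L_k$. This covers $k$ steps of GMRES, $k/2$ steps of CGS, and $k$ steps of flexible GMRES with any choice between $C_n$ and $S_n$ at each step.

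If $S_nv=zC_nv$ with $v\ne0$, then $z=v^*S_nv/v^*C_nv$. Hence for $A_n\in\mathcal T(\kappa)$, the spectrum of $X_n$ lies in
$$E_\kappa=\Big\{\frac{1+is}{1+it}:\ -\kappa\le s,t\le\kappa\Big\}.$$
This is an instance of a classical inclusion, see Williams [16]. We shall show that

I. a Green function limits the size of the members of $\mathcal L_k$ on such a set;

II. for $E_\kappa$, this Green function is exponentially small at $-1$;

III. banded matrices reproduce any finitely supported, conjugation-invariant spectral measure on $E_\kappa$ to arbitrary accuracy.

Call $E\subset\mathbb C\setminus(-\infty,0]$ *admissible* if it is a finite union of nondegenerate continua and is invariant under $z\mapsto\bar z$ and $z\mapsto1/z$. The set $E_\kappa$ is admissible. Let $\Omega$ be the component of $\hat{\mathbb C}\setminus E$ that contains $0$, $-1$ and $\infty$. It is regular for the Dirichlet problem. Let $G_E$ be its Green function with pole at infinity, extended by zero outside $\Omega$. We refer to Ransford [12] for the potential theory, and to Driscoll, Toh and Trefethen [7] for its use in Krylov methods. Claim I is a form of the Bernstein–Walsh inequality.

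**Lemma 1.** *Let $E$ be admissible and $K\ge1$. There is a finitely supported, conjugation-invariant probability measure $\omega$ on $E$ such that*
$$\int|p|^2d\omega\ge e^{-2kG_E(-1)}\qquad(p\in\mathcal L_k,\ k\le K),$$
*and such that the Gram matrix of the functions $z^j$, $|j|\le K$, in $L^2(\omega)$ is positive definite.*

**Proof.** The function $|p(z)|^2\exp(-2k_1G_E(z)-2k_2G_E(1/z))$ has removable singularities at $0$ and $\infty$. It is subharmonic in $\Omega$, continuous on $\overline\Omega$, and equal to $|p|^2$ on $\partial\Omega$. The inequality therefore holds for harmonic measure at $-1$. That measure is conjugation-invariant and has no atoms, so its Gram matrix is positive definite. By Carathéodory's convex hull theorem, some finitely supported probability measure on $E$ has the same Gram matrix. We average this measure with its conjugate. □

For claim II, and for the rest of the paper, set
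$$\gamma=\arctan\frac1\kappa,\qquad\nu=\frac{\pi}{2\gamma}=\frac{\pi\kappa}2+O(\kappa^{-1}),$$
$$\tau=2^{-\nu},\quad\tau_*=\tau\Big(1+\frac4\nu\Big)\Big(1-\frac{16}{\nu^2}\Big)^{-\nu},\quad\rho=\frac{1-\tau}{1+\tau},\quad\rho_*=\frac{1-\tau_*}{1+\tau_*}.$$
We use $\tau_*$ only for $\kappa\ge5$. Then $\nu>7.9$ and $\tau_*<1$. Note that $\tau_*=\tau(1+O(\kappa^{-1}))$.

**Lemma 2.** *For $\kappa\ge5$, we have $G_{E_\kappa}(-1)\le\log(1/\rho_*)$.*

**Proof.** Use the variable $w=1-1/z$, so that $z=\infty$ and $z=-1$ become $w=1$ and $w=2$. Write $G(w)$ for the Green function in this variable. The image $E'$ of $E_\kappa$ consists of the points $(s-t)/(s-i)$. Taking $s=\cot\phi$, we see that
$$re^{\pm i\phi}\in E'\quad\text{if}\quad\gamma\le\phi\le\frac\pi2,\quad0\le r\le\frac{\sin(\phi+\gamma)}{\sin\gamma}.\tag{3}$$
Let $a=1/\nu$ and $\beta=1-\frac32\gamma^2$. For $\operatorname{Re}u\ge0$, define with principal powers
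$$\Phi(u)=\frac{2\beta}{(4a)^a}\,\frac{u^a(1+u)^a}{1-u^2}.$$
For $y>0$, the argument of $\Phi(iy)$ is $\phi=\gamma+a\arctan y\in(\gamma,2\gamma)$. With $y_1=\min(y,1)$,
$$|\Phi(iy)|\le2\beta\Big(\frac{y_1}{4a}\Big)^a\le2\beta\Big(1+\frac{y_1}4\Big)\le\beta\,\frac{\phi+\gamma}{\gamma}\le\frac{\sin(\phi+\gamma)}{\sin\gamma}.$$
Here we used $t^a\le1+at$, $\arctan y\ge\pi y_1/4$ and $\sin t\ge t-t^3/6$. Also $\Phi(0)=\Phi(\infty)=0$. By (3), $\Phi$ maps the extended imaginary axis to a closed curve in $E'$, and this curve misses $[1,\infty)$. Since $\Phi$ has one simple pole in the right half-plane, the argument principle shows that it takes the value $1$ exactly once there.

On $(0,1)$, $\Phi$ increases from $0$ to $\infty$. Let $\Phi(u_1)=1$ and $\Phi(u_2)=2$, where $0<u_1<u_2<1$. The function
$$G(\Phi(u))+\log\Big|\frac{u-u_1}{u+u_1}\Big|$$
is subharmonic in the half-plane and has zero boundary values. Hence $G(2)\le\log\frac{u_2+u_1}{u_2-u_1}$. Since $16a^2>\frac32\gamma^2$, we have $\Phi(4a)>2$, so $u_2<4a$. Therefore
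$$\frac{u_1}{u_2}=2^{-\nu}\,\frac{1+u_2}{1+u_1}\Big(\frac{1-u_1^2}{1-u_2^2}\Big)^\nu\le\tau_* .\qquad\square$$

For claim III we pass to a limit operator, in the spirit of [4]. Let $f(\theta)=\sum a_je^{-ij\theta}=1+ig(\theta)$ be the generating function. Identify $v\in\ell_2(\mathbb Z)$ with $\sum v_je^{ij\theta}$, and let $L_f$ be multiplication by $f$. Let $J$ change the sign of the coordinates with $j<0$, and put
$$X_f=L_f^{-1}JL_fJ .$$
We read the indices of $\mathbb C^n$ modulo $n$, represent them in $[-n/2,n/2)$, and extend $C_n$ and $S_n$ by the identity.

Suppose that $g$ is a trigonometric polynomial. For finitely supported $v$ and large $n$, we have $C_nv=L_fv$ and $S_nv=JL_fJv$. The matrices and their inverses are uniformly bounded. Thus $X_n^{\pm1}$ and their adjoints converge strongly to $X_f^{\pm1}$ and their adjoints. For large $n$, the eigenvalues of $C_n$ and $S_n$ are values of $f$, so $|g|\le\kappa$ implies $A_n\in\mathcal T(\kappa)$.

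A *word* $Q(X)$ is a product of factors $X^{\pm1}$ and $(X^*)^{\pm1}$. We write $Q(z)$ for its value at a scalar $z$.

**Theorem 1.** *Let $\omega$ be a finitely supported, conjugation-invariant probability measure on $E_\kappa$. Let $\delta>0$ and finitely many words $Q$ be given. There are an odd real trigonometric polynomial $g$ with $|g|\le\kappa$ and a real, finitely supported unit vector $r$ such that, for all these words,*
$$\Big|\lim_{n\to\infty}\langle Q(X_n)r,r\rangle-\int Q\,d\omega\Big|<\delta .$$

**Proof.** We use an inverse square root singularity at a jump, a device familiar from the theory of piecewise continuous symbols [2]. For $0<t<1$, let
$$h_t(\theta)=e^{-i\pi/4}\big((1-te^{i\theta})^{-1/2}-1\big).$$
This function has only positive frequencies. Hence $J\operatorname{Re}h_t=i\operatorname{Im}h_t$, and $\|\operatorname{Re}h_t\|^2=\frac12\|h_t\|^2$, which tends to infinity as $t\to1$.

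Fix a large $M$. Outside the set $M(1-t)<|\theta|<1/M$, the integral of $|h_t|^2$ stays bounded as $t\to1$. On that set, the argument of $h_t$ is $O(M^{-1/2})$ for $\theta>0$ and $-\pi/2+O(M^{-1/2})$ for $\theta<0$. Put $v_t=\operatorname{Re}h_t/\|\operatorname{Re}h_t\|$. Letting $t\to1$ and then $M\to\infty$, we find that for every $\eta>0$ the mass of $v_t$ outside $(0,\eta)$ tends to zero. So does the mass of $Jv_t$ outside $(-\eta,0)$.

Write $\omega=\sum_j\frac12\omega_j(\delta_{z_j}+\delta_{\bar z_j})$, where $z_j=(1+is_j)/(1+it_j)$ with $|s_j|,|t_j|\le\kappa$. Choose distinct points $\theta_j\in(0,\pi)$. Let $g$ be an odd step function with $|g|\le\kappa$ that equals $t_j$ just to the right of $\theta_j$ and $s_j$ just to the left. Translation in $\theta$ commutes with $J$. Hence $v_{t,j}=v_t(\cdot-\theta_j)$ satisfies
$$\|(L_f-1-it_j)v_{t,j}\|\to0,\qquad\|(JL_fJ-1-is_j)v_{t,j}\|\to0 .$$
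Both $L_f$ and $JL_fJ$ are normal and invertible, so $\|(Q(X_f)-Q(z_j))v_{t,j}\|\to0$.

Since $g$ is odd, $X_f$ has real entries. The conjugate sequences $\bar v_{t,j}$ therefore satisfy the same relation with $\bar z_j$, and they concentrate at $-\theta_j$. All these vectors are asymptotically orthonormal. For the real vector $r=\sum_j(\omega_j/2)^{1/2}(v_{t,j}+\bar v_{t,j})$, we obtain
$$\|r\|\to1,\qquad\langle Q(X_f)r,r\rangle\to\int Q\,d\omega .$$

Fix $t$ close to $1$, and truncate and normalize $r$. Finally replace $g$ by a Fejér mean of high degree. These means are odd, are bounded by $\kappa$, and converge to $g$ almost everywhere, so every word in $X_f$ converges strongly. □

## §3 Worst-case Convergence Rate.

The three claims give the lower bound.

**Theorem 2.** *Let $\kappa\ge5$, $K\ge1$ and $0<\delta<1$. There is an odd real trigonometric polynomial $g$ with $|g|\le\kappa$ such that, for all sufficiently large $n$, the real banded matrix $A_n\in\mathcal T(\kappa)$ admits a real unit vector $r_0$ with*
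$$\|p(X_n)r_0\|\ge(1-\delta)\rho_*^{\,k}\qquad(p\in\mathcal L_k,\ k\le K).$$

**Proof.** Take $\omega$ from Lemma 1 with $E=E_\kappa$, and let $\Gamma$ be its positive definite Gram matrix. Apply Theorem 1 to the words $(X^*)^iX^j$ with $|i|,|j|\le K$. We can choose $g$ and $r_0$ so that the limiting Gram matrix of the vectors $X_n^jr_0$ exceeds $(1-\delta)^2\Gamma$ by a positive definite matrix. For large $n$ we then have $\|p(X_n)r_0\|^2\ge(1-\delta)^2\int|p|^2d\omega$. Now use Lemmas 1 and 2. □

The bandwidth depends on $\kappa$, $K$ and $\delta$, and we do not estimate it. An example with a fixed stencil and explicit dimensions is given in §4. The same matrices also defeat the other usual circulants, including those of Strang and T. Chan.

**Theorem 2′.** *Let $g$ and $r_0$ be as constructed in Theorem 2. Let $P_n$ be circulants with $\sup\|P_n^{-1}\|<\infty$ and*
$$P_n^{-1}A_n=I+M_n+R_n,\qquad\|M_n\|\to0,\quad\operatorname{rank}R_n=o(n).$$
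*For large $n$, GMRES for $P_n^{-1}A_n$ with initial residual $r_0$ has $\|r_k\|\ge(1-\delta)\rho_*^{\,k}$ for all $k\le K$.*

**Proof.** The rank of $C_n-A_n$ is bounded. Thus the uniformly bounded circulant $Z_n=P_n^{-1}C_n-I$ differs from $M_n$ by a matrix of rank $o(n)$, and its squared Frobenius norm is $o(n)$. Its columns have equal norms, so $Z_n\to0$ strongly. Hence $P_n^{-1}A_n=(I+Z_n)C_n^{-1}A_n$ has the same strong limit as $C_n^{-1}A_n$. The limiting Gram matrices of the two Krylov sequences therefore coincide. □

We next show that Theorem 2 is sharp. The proof combines a weighted Faber polynomial with the positivity of a shifted double layer kernel. Faber polynomials of matrices were estimated in this way for convex sets by Beckermann [1], and the positivity that we need is that of [6, Lemma 6]. The weight makes the constant independent of $\kappa$.

**Theorem 3.** *Let $\kappa>0$ and $A_n\in\mathcal T(\kappa)$. For GMRES applied to $C_n^{-1}A_n$ or to $S_n^{-1}A_n$,*
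$$\|r_k\|\le19\,\rho^k\|r_0\| .$$

**Proof.** We treat $C_n$; the other case follows by exchanging $C_n$ and $S_n$. Since $\rho$ is continuous in $\kappa$, we may assume that $\|S_n-I\|<\kappa$. We construct a polynomial $p$ of degree at most $k$ with $p(-1)=1$ and $\|p(X_n)\|\le19\rho^k$.

Let $W=I-X_n^{-1}$, $R(w)=(w-W)^{-1}$ and $\Sigma=\{w:|\arg w|<\gamma\}$. We have $S_n(w-W)=wS_n-(S_n-C_n)$, and $S_n-C_n$ is skew-Hermitian. The Hermitian part of $S_n(w-W)$ is therefore at least $\operatorname{Re}w-\kappa|\operatorname{Im}w|$. As $\|S_n\|\le1/\sin\gamma$, this gives
$$\|R(w)\|\le\frac1{|w|\sin(\gamma-|\arg w|)}\qquad(w\in\Sigma).\tag{4}$$
Because $\|S_n-I\|<\kappa$, the same argument shows that $R$ is analytic and $O(1/|w|)$ on $\overline\Sigma\setminus\{0\}$.

The variable $u=(w/2)^\nu$ maps $\Sigma$ onto the right half-plane. Put
$$F(w)=\frac{4u}{(1+u)^2}\Big(\frac{u+\tau}{u-\tau}\Big)^k .$$
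Then $F(2)=\rho^{-k}$, and the only pole of $F$ in $\Sigma$ is $w=1$. The principal part $q(w)$ at this pole is a polynomial of degree $k$ in $z=1/(1-w)$. On $\partial\Sigma$ we have $u=\pm it$ and
$$|F|=m:=\frac{4t}{1+t^2},\qquad\int_{\partial\Sigma}m\,\frac{|dw|}{|w|}=\frac{4\pi}\nu.\tag{5}$$
Let $\mathbf n$ be the complex unit normal pointing into $\Sigma$, and define
$$\mathcal I(h)=\frac1{2\pi}\int_{\partial\Sigma}h\,\mathbf nR\,|dw| .$$
The residue theorem gives
$$q(W)=\mathcal I(F),\qquad d:=F(2)-q(2)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{F(w)}{w-2}\,dw .$$
On $\partial\Sigma$ we have $|w-2|\ge|w|\sin\gamma\ge|w|/\nu$, so (5) gives $|d|\le2$. Take $p(z)=\rho^k(q(w)+d)$. Then $p(-1)=1$, and it remains to show that $\|q(W)\|\le17$.

For $w\in\partial\Sigma\setminus\{0\}$, put $\lambda=|w|\tan\gamma$. The point $w+\lambda\mathbf n=|w|/\cos\gamma$ is real, and (4) shows that $\|(w+\lambda\mathbf n-W)y\|\ge\lambda\|y\|$ for all $y$. Substituting $y=R(w)v$ and expanding, we get
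$$N(w):=\mathbf nR+(\mathbf nR)^*+\lambda^{-1}I\ge0 .$$
By the Cauchy–Schwarz inequality, $\|\int FN\,|dw|\|\le\|\int mN\,|dw|\|$. By (5), $\frac1{2\pi}\int m\lambda^{-1}|dw|=2/(\nu\tan\gamma)\le4/\pi$. Hence
$$\|\mathcal I(F)\|\le2\|\mathcal I(m)\|+\|\mathcal I(\bar F)\|+\frac8\pi.\tag{6}$$

On the rays $u=\pm it$,
$$m=\frac{\mp4iu}{1-u^2},\qquad\bar F=\frac{-4u}{(1-u)^2}\Big(\frac{u-\tau}{u+\tau}\Big)^k .$$
These expressions are analytic for $\gamma/2\le|\arg w|\le\gamma$ and decay at $0$ and $\infty$. We may thus move the two rays to $\arg w=\pm\gamma/2$. There $u=te^{\pm i\pi/4}$, and (4) gives $\|R\|\,|dw|\le\sqrt2\,dt/t$, because $\nu\sin(\gamma/2)\ge1/\sqrt2$. Using $\sqrt{1+t^4}\ge(1+t^2)/\sqrt2$, we obtain
$$\|\mathcal I(m)\|\le\frac{4\sqrt2}\pi\int_0^\infty\frac{dt}{\sqrt{1+t^4}}\le4,\qquad\|\mathcal I(\bar F)\|\le\frac{4\sqrt2}\pi\int_0^\infty\frac{dt}{1-\sqrt2\,t+t^2}=6 .$$
By (6), $\|q(W)\|\le14+8/\pi<17$. □

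Let $k(\kappa,\varepsilon)$ be the least number of GMRES steps that ensures $\|r_k\|\le\varepsilon\|r_0\|$ for all $A_n\in\mathcal T(\kappa)$ and all right hand sides. Letting $\delta\to0$ in Theorem 2, we reach our main result.

**Corollary 1.** *For $\kappa\ge5$, $0<\varepsilon<1$ and either preconditioner $C_n$ or $S_n$,*
$$\frac{\log(1/\varepsilon)}{\log(1/\rho_*)}\le k(\kappa,\varepsilon)\le\Big\lceil\frac{\log(19/\varepsilon)}{\log(1/\rho)}\Big\rceil .$$
*Both $1/\log(1/\rho_*)$ and $1/\log(1/\rho)$ equal $(\frac12+O(\kappa^{-1}))\,2^{\pi\kappa/2}$.*

Theorem 1 also determines the worst case for the method of [3].

**Corollary 2.** *Fix $0<\varepsilon<1$. For conjugate gradients applied to either normalized preconditioned system, the worst-case number of steps over $\mathcal T(\kappa)$ needed to reduce the preconditioned residual by $\varepsilon$ is asymptotic to $\frac14\kappa^2\operatorname{arccosh}(1/\varepsilon)$ as $\kappa\to\infty$.*

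**Proof.** Let $T$ be either matrix in (2). At step $k$ the method minimizes $\|p(TT^*)r_0\|$ over polynomials of degree at most $k$ with $p(0)=1$. For singular values in an interval with endpoint ratio $\chi$, the Chebyshev bound is
$$1\Big/\cosh\Big(k\log\frac{\chi+1}{\chi-1}\Big).$$
Since $\|T\|\le\frac12(1+\sqrt{1+\kappa^2})$ and $\|T^{-1}\|\le\sqrt{1+\kappa^2}$, we may take $\chi\sim\kappa^2/2$. This gives the upper bound.

Conversely, on the connected set $E_\kappa$ the function $|1+z^{\pm1}|/2$ takes every value between $(1+\kappa^2)^{-1/2}$ and $\kappa/2$. Take the $k+1$ Chebyshev extremal points of the squared interval, with weights proportional to the moduli of their Lagrange polynomials at zero. By the Cauchy–Schwarz inequality, this probability measure attains the Chebyshev bound. Its Gram matrix in degree $k$ is positive definite. Lift it to a conjugation-invariant measure on $E_\kappa$, and apply Theorem 1 as in the proof of Theorem 2. □

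## §4 Examples.

We discuss two problems.

**Problem 1.** Table 1 evaluates our bounds on $\mathcal T(\kappa)$ for the tolerance $10^{-7}$ used in [3]. The entries are not experimental counts. The unpreconditioned column uses the Chebyshev bound $1/\sinh(k\operatorname{arcsinh}\kappa^{-1})$ for a normal matrix with spectrum in $1+i[-\kappa,\kappa]$.

| $\kappa$ | GMRES, no preconditioner | CG, normalized preconditioned system | GMRES with $C_n$ or $S_n$ |
|---|---|---|---|
| 10 | $\le169$ | $\le467$ | between $1.2\cdot10^5$ and $5.3\cdot10^5$ |
| 20 | $\le337$ | $\le1770$ | between $1.2\cdot10^{10}$ and $2.8\cdot10^{10}$ |
| 30 | $\le505$ | $\le3913$ | between $8\cdot10^{14}$ and $1.5\cdot10^{15}$ |

Table 1. Bounds on the Worst-case Number of Iterations

**Problem 2.** Consider the advection equation $u_t+v(u_{x_1}+u_{x_2})=\text{source}$, the two-dimensional model problem of [3]. Let
$$(Du)_j=u_{j+1}-u_{j-1},\qquad(Bu)_j=2u_j-\tfrac12(u_{j+2}+u_{j-2}).$$
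On smooth functions, $B$ is the identity up to second order in the mesh size. We use the trapezoidal rule with Courant number $\alpha$ and centered differences, and we apply $B$ in the $x_1$-direction to the $x_2$-difference. The scheme is second order accurate in the interior. Setting the values outside an $n$-by-$n$ grid to zero, we obtain
$$A_N=I+\frac\alpha4(D\otimes I+B\otimes D),\qquad N=n^2 .$$
Define $C_N$ and $S_N$ by replacing the Toeplitz matrices $D$ and $B$ with their circulant and skew-circulant versions. The scheme in [3] has $B=I$ and an outflow boundary closure, and the next theorem makes no claim about it.

**Theorem 4.** *There are absolute constants $c,\alpha_0>0$ with the following property. Let $\alpha\ge\alpha_0$, let $P$ be $C_N$ or $S_N$, and let*
$$1\le k\le\min\Big\{\exp(c\alpha^{1/3}),\ \frac{cn}{\alpha\log\alpha}\Big\}.\tag{7}$$
*Then there is a real unit vector $r_0$ such that $\|q(P^{-1}A_N)r_0\|\ge\frac13$ for every polynomial $q$ of degree at most $k$ with $q(0)=1$.*

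The matrix $A_N-I$ is skew-symmetric with norm at most $2\alpha$, so unpreconditioned GMRES reaches a fixed tolerance in $O(\alpha)$ steps. For $\alpha=(c^{-1}\log n)^3$, this is $O(\log^3n)$. By Theorem 4, preconditioned GMRES and CGS can then need at least a constant times $n/(\log^3n\,\log\log n)$ steps. For GMRES this is the largest possible count up to logarithmic factors, because $\operatorname{rank}(A_N-P)\le6n$.

Below, $c_1,c_2,\dots$ and all implied constants are absolute. Let $L$ be the operator on $\ell_2(\mathbb Z^2)$ with the stencil of $A_N$. Let $J$ act on the first index, and put $X=L^{-1}JLJ$. On sequences $v_je^{il\phi}$, these operators act as
$$L(s)=I+\frac\alpha4(D+2isB),\qquad X(s)=L(s)^{-1}JL(s)J,\qquad s=\sin\phi .$$
Let $\Pi$ project onto the indices $j\in\{-2,-1,0,1\}$, and let $Y(s)=\Pi X(s)\Pi$, regarded as a $4$-by-$4$ matrix. Since $X(s)(I-\Pi)=I-\Pi$ and $X(s)^{-1}=JX(s)J$, we have
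$$\Pi X(s)=Y(s)\Pi,\qquad Y(s)^{-1}=JY(s)J,\qquad Y(-s)=\overline{Y(s)}.\tag{8}$$
For $z\le0$, the operator $JL(s)J-zL(s)$ has Hermitian part $(1-z)I$ and is invertible. Hence $Y(s)$ has no eigenvalue in $(-\infty,0]$. One eigenvalue nevertheless follows this ray for a long distance.

**Lemma 3.** *There is an absolute constant $\xi_0$ with the following property. For $\xi_0\le\xi\le\alpha^{1/3}$, there are $s(\xi)\in(-\frac13,0)$ and an eigenvalue $z(\xi)=-\xi+O(1)$ of $Y(s(\xi))$, both continuous in $\xi$.*

**Proof.** Conjugate $L(s)$ by $\operatorname{diag}(i^j)$, which commutes with $J$ and $\Pi$. The resulting operator $\tilde L$ commutes with the reflection $j\mapsto-1-j$. It annihilates the sequence $\mu^j$ when $\sigma=\frac12(\mu+\mu^{-1})$ satisfies
$$2s\sigma^2+\sigma+s=2i/\alpha.\tag{9}$$
Put $\sigma_*=1+2\xi^{-2}$ and $s(\xi)=-\sigma_*/(1+2\sigma_*^2)$. The left side of (9) has the well separated zeros $\sigma_*$ and $1/(2\sigma_*)$. Since $1/\alpha\le\xi^{-3}$, the roots of (9) are
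$$\sigma_1=1+2\xi^{-2}+O(\xi^{-3}),\qquad\sigma_2=\tfrac12+O(\xi^{-2}).$$
They are not real, so they correspond to distinct $\mu_1,\mu_2$ with $0<|\mu_j|<1$. From $(1-\mu_1)^2=2\mu_1(\sigma_1-1)$ and $\operatorname{Re}(1-\mu_1)>0$, we get $1-\mu_1=2\xi^{-1}+O(\xi^{-2})$. The number $\mu_2$ is close to one of $e^{\pm i\pi/3}$.

Let $w_j=d_1\mu_1^j+d_2\mu_2^j$ for $j\in\mathbb Z$, and define $v\in\ell_2$ by $v_j=v_{-1-j}=w_j$ for $j\ge0$. Suppose that
$$(z-1)w_{-1-j}=(z+1)w_j\qquad(j=0,1).\tag{10}$$
Then $(J-z)v=(1-z)w$ at all indices $j\ge-2$. Thus $J\tilde LJv=z\tilde Lv$ in the rows $j\ge0$, and by reflection in all rows. If $(d_1,d_2)\ne0$, then $\Pi v\ne0$, and $z$ is an eigenvalue of $Y(s)$ by (8).

Up to a nonzero factor, the determinant of (10) is
$$(1-\mu_1)(1-\mu_2)z^2-2\,\frac{1+\mu_1^2\mu_2^2}{1-\mu_1\mu_2}\,z+(1+\mu_1)(1+\mu_2).$$
The product of its zeros is $O(\xi)$, and their sum is
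$$\xi\,\frac{1+\mu_2^2}{(1-\mu_2)^2}+O(1)=\xi\,\frac{\sigma_2}{\sigma_2-1}+O(1)=-\xi+O(1).$$
For large $\xi_0$, one zero is therefore $O(1)$. The other is $-\xi+O(1)$ and depends continuously on $\xi$. □

**Lemma 4.** *For large $\alpha$, there is an admissible set $E$ that contains the curve $z(\xi)$, consists of eigenvalues of matrices $Y(s)$ with $|s|\le1$, and satisfies $G_E(-1)\le\exp(-c_1\alpha^{1/3})$.*

**Proof.** Continue $z(\xi_0)$ as a continuous eigenvalue of $Y(s)$ for $s(\xi_0)\le s\le0$. Let $E$ consist of the whole path and its images under conjugation, inversion and their composition. By (8), $E$ is admissible and consists of eigenvalues as required.

The matrix $Y(0)$ is real and $\operatorname{rank}(Y(0)-I)\le2$. By (8), its eigenvalues have the form $1,1,z,1/z$, and its trace shows that $z+1/z$ is real. Hence $\Delta=\{z+1/z:z\in E\}$ is a continuum that is symmetric about the real axis. It misses $(-\infty,-2]$ and contains a real point $y_0>-2$. By Lemma 3, it comes within a constant $c_2$ of $-\xi$ for every $\xi\in[\xi_0,\alpha^{1/3}]$.

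Let $\Psi$ map the unit disc conformally onto the component of $\hat{\mathbb C}\setminus\Delta$ containing infinity, with $\Psi(0)=\infty$. Then $h=1/(y_0-\Psi)$ is holomorphic and univalent. We normalize it by $h'(0)>0$. By symmetry, $\xi=-\Psi(r)$ decreases from $\infty$ to $2$ as $r$ runs through some interval $(0,r_*]$.

Put $\xi_1=\max(\xi_0,2c_2+2)$. For $\xi_1\le\xi\le\alpha^{1/3}$, the function $h$ omits a value within $2c_2/(y_0+\xi)^2$ of $h(r)$. Koebe's one-quarter theorem then gives $(1-r^2)|\Psi'(r)|\le8c_2$. Integrating, we get
$$\operatorname{artanh}r_*\ge\frac{\alpha^{1/3}-\xi_1}{8c_2}.$$
The Green function $-\log|\Psi^{-1}|$, composed with $z+1/z$, majorizes $G_E$ on $\Omega$. Hence $G_E(-1)\le\log(1/r_*)\le\exp(-c_1\alpha^{1/3})$ for large $\alpha$. □

**Proof of Theorem 4.** Put $X_N=2P^{-1}A_N-I$. We must bound $\|p(X_N)r_0\|$ from below for polynomials $p$ of degree at most $k$ with $p(-1)=1$. As $X_N$ is real and $r_0$ will be real, we may assume that $p$ is real. Let $|p|_1$ be the sum of the moduli of its coefficients.

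We first choose a measure. For small $c$ and large $\alpha_0$, (7) and Lemma 4 give $kG_E(-1)\le\frac14$. Let $\omega'$ be the measure of Lemma 1 with $K=k$. By Lemma 3, $E$ contains $k+1$ points in a fixed disc whose real parts are equally spaced at distance $1/k$. Let $\omega''$ be the uniform measure on these points, and set $\omega=0.9\,\omega'+0.1\,\omega''$. Writing $\|p\|_\omega$ for the norm in $L^2(\omega)$, we have
$$\|p\|_\omega^2\ge\tfrac12,\qquad|p|_1\le c_3^k\|p\|_\omega.\tag{11}$$
The first bound follows from Lemma 1. The second follows from Lagrange interpolation, whose denominators have modulus at least $j!(k-j)!/k^k\ge(2e)^{-k}$.

Next we localize $X$ by the exponential weights of Combes and Thomas [5]. Let $d$ be a bounded $1$-Lipschitz function on $\mathbb Z^2$, and let $\eta=c_4/\alpha$ with $c_4$ small. Then $\|e^{\eta d}Le^{-\eta d}-L\|\le\frac12$. Since $\|L^{-1}\|\le1$, we get $\|e^{\eta d}Xe^{-\eta d}\|\le c_5\alpha$. Taking for $d$ a truncated distance function, we obtain for all sets $U,V\subset\mathbb Z^2$
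$$\|1_UX^j1_V\|\le(c_5\alpha)^je^{-c_4\operatorname{dist}(U,V)/\alpha}.\tag{12}$$
Call a quantity *negligible* if it is at most $|p|_1(c_6\alpha)^{k+2}e^{-c_7n/\alpha}$ for some absolute constants $c_6,c_7>0$.

Let $z_i$ and $\omega_i$ be the atoms and weights of $\omega$. Choose $\phi_i$ and unit vectors $v_i\in\mathbb C^4$ with $Y(\sin\phi_i)v_i=z_iv_i$. Put $\ell=4\lfloor n/200\rfloor$. Let $r^{(i)}$ be the plane wave with amplitude $\ell^{-1/2}v_i$ and frequency $\phi_i$, truncated to the box $\{-2,\dots,1\}\times[0,\ell)$.

By (8), $\Pi p(X)$ multiplies the untruncated wave by $p(z_i)$. Summing (12) over the discarded lines, we see that truncation has a negligible effect on the middle half of the box. Therefore, up to a negligible term,
$$\Big(\sum_i\omega_i\|p(X)r^{(i)}\|^2\Big)^{1/2}\ge2^{-1/2}\|p\|_\omega.\tag{13}$$

We now replace this average by a single vector. The matrix Fejér–Riesz theorem [13] states that a positive semidefinite matrix trigonometric polynomial equals $HH^*$ on the unit circle, where $H$ is a square matrix polynomial of no larger degree. Apply it to the $4$-by-$4$ function $\sum_i\omega_i\hat r^{(i)}\hat r^{(i)*}$, where the hat denotes the Fourier transform in the second index. The columns of $H$ give four vectors supported in the same box. Let $y_1,\dots,y_8$ be their real and imaginary parts. Since $p(X)$ is real and commutes with translations in the second index,
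$$\sum_m\|y_m\|^2=1,\qquad\sum_m\|p(X)y_m\|^2=\sum_i\omega_i\|p(X)r^{(i)}\|^2 .$$

Translate these eight vectors in the second index so that their boxes lie in $|l|\le11\ell$ and are separated by $2\ell$ empty lines. Let $r_0$ be their sum, a real unit vector. The $\ell$-neighborhoods of the boxes are disjoint and lie in the square $\Lambda=[-n/2,n/2)^2$. By (12), the restriction of $p(X)r_0$ to the $m$-th neighborhood differs negligibly from the translate of $p(X)y_m$. Hence (13) gives, up to a negligible term,
$$\|1_\Lambda\,p(X)r_0\|\ge2^{-1/2}\|p\|_\omega.\tag{14}$$

Finally, identify the grid with $\Lambda$ by reading the first index modulo $n$ and translating the second. Let $P=C_N$. Outside a layer of fixed width along the edge of $\Lambda$, the rows of $P$ and $2A_N-P$ agree with those of $L$ and $JLJ$. Put $w_j=1_\Lambda X^jr_0$. Then $Pw_{j+1}-(2A_N-P)w_j$ is supported in that layer. Its norm is at most $O(\alpha)$ times the sum of the norms of $w_j$ and $w_{j+1}$ near the edge. These norms are bounded by (12), with a distance of order $n$.

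Since $\|P^{-1}\|\le1$ and $\|X_N\|=O(\alpha)$, induction on $j$ shows that $\|p(X_N)r_0-1_\Lambda\,p(X)r_0\|$ is negligible. For $P=S_N$, the same argument applies to $JPJ$ and $J(2A_N-P)J$, and we use $Jr_0$ as the initial residual.

By (7) and (11), the negligible terms add up to at most $0.01\|p\|_\omega$ when $c$ is small. Thus (14) gives
$$\|p(X_N)r_0\|\ge(2^{-1/2}-0.01)\|p\|_\omega>\tfrac13 .\qquad\square$$
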